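\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{booktabs}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{counterexample}[theorem]{Counterexample}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Aff}{\mathrm{Aff}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}

\title{From Tail Escape to Memorization: The Exact Consistency Window of the Semi-Implicit Objective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A semi-implicit density can be fitted to $n$ observations in $\R^m$ by maximizing a $K$-sample lower bound on the log-likelihood. Existing theory confines the parameters to a compact set and finds that a larger $K$ only helps. We maximize instead over \emph{all} mixing laws on Gaussian means and covariances, a class on which the likelihood itself is unbounded.

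A maximizer exists for every finite $K$. For every bounded target with a finite moment of some positive order, and every schedule $K\to\infty$, its total-variation error is
\[
1-(1-\eps_n)\,S_n^{-1/K}+o_P(1),
\qquad\text{where}\qquad
\kappa K^2(1-\eps_n)\log(1/\eps_n)=2n .
\]
Here $S_n$ is one plus the sample second moment, $\kappa=m$ for isotropic or diagonal kernels, and $\kappa=\lfloor (m+1)^2/4\rfloor$ for full covariances. The maximizer is therefore consistent if and only if $\log S_n\ll K\ll\sqrt n$. Below this window, mass escapes to infinity. Above it, a mass $\eps_n$ memorizes the training sample.

We also find the exact effect of a superpolynomially small variance floor. With such a floor, the choice of $K$ yields the minimax Hellinger rate, up to logarithms, on H\"older classes of smoothness $\beta\le m$. No penalty, prior, bandwidth or bound on network size is used.
\end{abstract}

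\tableofcontents

\section{Introduction}

A semi-implicit family \cite{yin} passes noise through a network and uses the output as the mean and covariance of a kernel. Its density is an integral, so it is fitted through a Monte Carlo bound with $K$ inner samples. Plummer \cite{plummer} studies an empirical objective $L_{K,n}$ of this kind. That paper asks when maximizers recover the target, and how the answer depends on $n$, $K$ and the tails. It assumes a compact parameter set $\Lambda$ and bounds the error by an approximation term plus $\sqrt{C(\Lambda)/n}+K^{-1/2}$. Increasing $K$ only improves this bound, and the schedule $K\gg n$ is recommended. Yet the purpose of the network is to represent an arbitrary mixing law. Over all mixing laws the likelihood is unbounded and the complexity term is infinite.

\emph{Our Contributions.} We answer the recovery question in this unrestricted setting. Theorem~\ref{thm:main} gives the asymptotic total-variation error for every schedule $K\to\infty$. With no variance floor, consistency holds exactly when
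\[
\log\Bigl(1+\frac1n\sum_{i=1}^n\|X_i\|^2\Bigr)\ \ll\ K\ \ll\ \sqrt n .
\]
The target needs no smoothness and no tail dominance. Inside the window, a model of unlimited capacity generalizes even when trained to global optimality. Theorem~\ref{thm:minimax} shows that, with a floor far below the spacing of the data, this regularization by $K$ can also be rate-optimal.

Both edges of the window come from the rare event that all $K$ draws are bad. Suppose kernels of width $\sigma$ and total mass $\eps$ sit on training points. All draws are of this type with probability $\eps^K$, and then most observations have log-density of order $-\sigma^{-2}$. This forces $\sigma\gtrsim\eps^{K/2}$. Each narrow draw therefore gains order $K$ at a bounded number of the $n$ points, for a total of order $K^2/n$. Similarly, if kernels of moderate width have mass $w$, they cost about $w^KS_n$, which forces $w\lesssim S_n^{-1/K}$.

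\emph{Positioning and scope.} We study the data-based objective of \cite{plummer}, whose population limit is the forward KL criterion. It differs from the reverse-KL bound of \cite{yin} for an unnormalized posterior, about which we make no claim. The dimension is fixed, and the results concern global maximizers, not particular algorithms.

\emph{Importance-weighted and simulated likelihoods.} The objective is the bound of \cite{burda,mnih} with the mixing law as proposal, and it is the average of the simulated log-likelihood of econometrics. In parametric models, $K\to\infty$ gives consistency, and $K\gg\sqrt n$ gives efficiency when observations have independent draws \cite{gourieroux,lee}. In our setting the latter condition gives complete memorization. Rainforth et al.\ \cite{rainforth} found a different drawback of large $K$, a weak gradient signal for the proposal. Morningstar et al.\ \cite{morningstar} prove PAC-Bayes bounds for the same multi-sample loss, with a KL penalty to a prior. The idea that a loose variational bound regularizes the generative model appears in Shu et al.\ \cite{shu}.

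\emph{Unbounded mixture likelihoods.} The degeneracy of the location--scale likelihood goes back to \cite{kw}. With a fixed number of components it can be cured by constraints \cite{hathaway}, exponentially small floors \cite{tanaka} or penalties \cite{ctz,chentan}. From the last three papers we take the idea of counting the observations that one narrow component can capture. Mattei and Frellsen \cite{mattei} show that deep latent-variable models inherit the degeneracy and that nonparametric mixtures are their large-capacity limit.

\emph{Density approximation, tails and memorization.} Rates for Gaussian mixtures and neural generators are usually obtained from sieves or priors \cite{ghosal,kwon}. The network in \cite{kwon}, for example, has a size tuned to $n$. Tail limitations of generators are studied in \cite{tam,plummer}. Unlimited capacity is commonly expected to force memorization \cite[Section~6.2]{li}. Transitions in model or sample size are studied in \cite{buchanan,maillard}, and the effect of a candidate budget on conditional nearest-sample training in \cite{song}. We know of no earlier result that locates either edge of the window or gives the limiting error.

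Sections~\ref{sec:notation} and~\ref{sec:setup} define the problem. Section~\ref{sec:approx} constructs mixing laws with large objective, and Section~\ref{sec:opt} proves matching upper bounds. Section~\ref{sec:stat} contains the main theorems, Section~\ref{sec:counter} gives counterexamples, and Section~\ref{sec:discussion} lists what remains open. The sketches in the main text are only guides. Complete proofs are in the appendices.

\section{Notation and Background}\label{sec:notation}

\emph{Notation.} We write $\|p-q\|_{\TV}=\frac12\int|p-q|$, $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$ and $q(A)=\int_Aq$. The affinity of a function $f\ge0$ with the target $p$ is $\Aff(f)=\int\sqrt{fp}$. It is concave and subadditive, and $\Aff(f)^2\le\int f$. The centered ball of radius $R$ is $\mathbb B_R$, and $\phi$ is the standard normal density. Unless stated otherwise, constants $c,C$ may depend on $m$, $p$ and other fixed parameters, but not on $n$, $K$, the floor or the mixing law. ``With high probability'' means with probability tending to one, and $n$ is taken large where needed.

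\emph{Semi-implicit families.} For $z=(\mu,\Sigma)$, let $k_z$ be the density of $\mathcal N(\mu,\Sigma)$, and let $\sigma_1\le\dots\le\sigma_m$ be the square roots of the eigenvalues of $\Sigma$. Put
\[
t(z)=\log^+(1/\sigma_1),\qquad\text{so that}\qquad k_z\le e^{m\,t(z)} .
\]
A network applied to a base distribution induces a mixing law $G$ of $z$, with density $q_G=\int k_z\,G(dz)$.

\section{Setup and Assumptions}\label{sec:setup}

\emph{Statistical model.} The observations $X_1,\dots,X_n$ are i.i.d.\ with density $p$ on $\R^m$, and $P_n$ is their empirical measure. Fix one covariance class: isotropic, diagonal or full. Fix also a floor $\sigma_1\ge e^{-\ell}$ with $\ell\in(0,\infty]$, where $\ell=\infty$ means no floor. Let $\mathcal Z$ be the resulting set of parameters, and $\mathcal G$ the set of all probability laws on $\mathcal Z$.

\emph{Objective.} For independent $Z_1,\dots,Z_K\sim G$, define
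\[
\bar q=\frac1K\sum_{j=1}^Kk_{Z_j},\qquad
L_{K,n}(G)=\E\,P_n\log\bar q,\qquad
\Delta_n(G)=L_{K,n}(G)-P_n\log p .
\]
Throughout, $\E$ averages over the draws with the data held fixed. We set $L_{K,n}(G)=-\infty$ if $\E P_n\log^-\bar q=\infty$. The analysis in \cite[Appendix~E.4]{plummer} uses weights with mean $q_G(x)$. We take the canonical such weights $k_Z(x)$ and average over the draws, as stochastic gradient training with fresh draws does. The value $L_{K,n}(G)$ is nondecreasing in $K$ \cite[Theorem~1]{burda}.

\begin{assumption}[Target]\label{ass:p}
The density $p$ is bounded, and $\int\|x\|^\gamma p(x)\,dx<\infty$ for some $\gamma>0$.
\end{assumption}

\begin{assumption}[Schedule]\label{ass:K}
The deterministic sequences $K=K_n$ and $\ell=\ell_n$ satisfy $K\to\infty$ and $\ell/\log n\to\infty$. The choice $\ell\equiv\infty$ is allowed.
\end{assumption}

\subsection{Existence and neural realization}

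\begin{proposition}[Existence of a maximizer]\label{prop:exist}
Suppose that no affine hyperplane contains all the observations. Then for every finite $K$ and every $\ell$, the objective attains a finite maximum on $\mathcal G$. This maximum equals the supremum over one-hidden-layer ReLU networks of unrestricted width, with base $\mathcal N(0,1)$ and any continuous output map onto $\mathcal Z$.
\end{proposition}

\subsection{The governing quantities}

Let $\kappa=m$ for isotropic or diagonal kernels. For full covariances let
\[
\kappa=\max_{1\le d\le m}d(m-d+1)=\lfloor(m+1)^2/4\rfloor .
\]
Define
\[
a_n=\frac{\kappa K^2}{2n},\quad b_n=\frac{\kappa K\ell}{n},\quad c_n=\min(a_n,b_n),\quad
S_n=1+P_n\|X\|^2,\quad \rho_n=\frac{\log S_n}{K},
\]
\[
\Psi_n(\eps)=\int_0^\eps\min\{b_n,\ a_n\log(1/u)\}\,du,\qquad
\Phi_n(\eps)=\Psi_n(\eps)+\log(1-\eps).
\]
The function $\Phi_n$ is $1$-strongly concave on $[0,1)$. The sign of its derivative shows that its maximizer is
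\begin{equation}\label{eq:eps}
\eps_n=\min\bigl\{\eps^*(a_n),\ (1-1/b_n)_+\bigr\},
\end{equation}
where $\eps^*(a)$ is the unique root in $(0,1)$ of $a(1-\eps)\log(1/\eps)=1$. Since $\Psi_n(1)\le c_n$ and $\Phi_n(\eps_n)\ge\Phi_n(0)=0$, we have $1-\eps_n\ge e^{-c_n}$.

\subsection{Narrow kernels and the memorization set}

Put $R=n^{2/\gamma}$ and $\eta=n^{-A_1}$, where $A_1>m+1+2(m-1)/\gamma$ is an arbitrary constant. The \emph{memorization set} $\mathcal M_n$ depends on the covariance class.
\begin{center}
\begin{tabular}{ll}
\toprule
\textbf{Kernels} & \textbf{$x\in\mathcal M_n$ means}\\
\midrule
Isotropic & $\|x-X_i\|\le2\eta$ for some $i$\\
Diagonal & $|x_j-X_{ij}|\le2\eta$ for some observation $i$ and coordinate $j$\\
Full & some hyperplane is within $\eta$ of $x$ and of $m$ observations\\
\bottomrule
\end{tabular}
\end{center}
In each case $p(\mathcal M_n)=o_P(1)$ (Lemma~\ref{lem:gp}). Put $T=A_2\log n$, with the constant $A_2$ so large that
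\begin{equation}\label{eq:T}
3e^{-T}|\mathbb B_R|\le n^{-2},\qquad
\eta^2e^{2t}\ge8mt\ \text{ for } t\ge T,\qquad
\Bigl(\frac{4R^2}{\eta^2}+m\Bigr)e^{-2T}\le\frac{\eta^2}{T}.
\end{equation}
A kernel is \emph{wide} if $t(z)\le T$ and \emph{narrow} otherwise. A narrow kernel is \emph{pinned} if $k_z(\mathcal M_n)\ge1-1/T$.

\section{Approximation Layer}\label{sec:approx}

This section bounds $\max_G\Delta_n(G)$ from below.

\subsection{The price of heavy tails}

\begin{theorem}[Tail repair]\label{thm:tail}
Let Assumptions~\ref{ass:p}--\ref{ass:K} hold, and fix $\bar\rho<\infty$ and $\delta\in(0,1/2)$. With high probability, either $\rho_n>\bar\rho$ or some finitely supported $G_0\in\mathcal G$ satisfies
\[
\Delta_n(G_0)\ge-\rho_n-7\delta .
\]
Its atoms are isotropic, with $\|\mu\|\le C_\delta$ and $1/C_\delta\le\sigma\le e^{2(\bar\rho+1)K}$.
\end{theorem}

\begin{proof}[Sketch]
Give mass $e^{-\rho_n-\delta}$ to a good approximation of $p$, and the rest to one very wide kernel. The draws then miss that kernel with probability $o(1/S_n)$.
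\end{proof}

\subsection{The reward for memorizing}

\begin{theorem}[Memorizing laws]\label{thm:spike}
Let Assumptions~\ref{ass:p}--\ref{ass:K} hold with $c\sqrt n\le K=o(n)$, and fix $\delta\in(0,1/2)$. With high probability, for all $\eps\in[0,1-\delta]$,
\[
\max_G\Delta_n(G)\ge\log(1-\eps)+(1-2\delta)\Psi_n(\eps)-11\delta-C\frac{K\log n}{n}.
\]
\end{theorem}

\begin{proof}[Sketch]
Put mass $\eps$ on kernels concentrated near affine subspaces through observations. A single width is not optimal. The kernel at quantile $u\in(0,\eps)$ receives width about $u^{K/2}$, subject to the floor.
\end{proof}

\subsection{Smooth targets}

For $B>1$, let $\mathcal P_\beta(B)$ be the set of densities $p=f\phi$ such that $f\ge1/B$ and $f$ has $\beta$-H\"older norm at most $B$ on $\R^m$.

\begin{proposition}[Approximation with $K$ draws]\label{prop:holder}
Let $0<\beta\le m$, $p\in\mathcal P_\beta(B)$ and $\zeta=K^{-\beta/(\beta+m)}$. For large $K$ there is a law $G^*$ on isotropic kernels with $\sigma\ge1/K$ such that
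\[
\sup_x\Bigl|\log\frac{q_{G^*}(x)}{p(x)}\Bigr|\le C\zeta,\qquad
\int p\,\bigl(\log q_{G^*}-\E\log\bar q\bigr)\le C\zeta^2(\log K)^{m+3}.
\]
The constants depend only on $m$, $\beta$ and $B$.
\end{proposition}

\section{Optimization Layer}\label{sec:opt}

The bounds in this section hold for all mixing laws at once, on a high-probability event $\Omega_n$ defined in Appendix~\ref{app:setup}.

\subsection{Finite-sample bounds without a complexity term}

\begin{lemma}[Gain from one narrow kernel]\label{lem:one}
On $\Omega_n$, every narrow $z$ has a set $I(z)$ of at most $m$ indices such that $k_z(X_i)\le e^{-T}$ for $i\notin I(z)$, and
\[
\sum_{i\in I(z)}\log^+k_z(X_i)\le\bigl(\kappa-1+1\{z\text{ pinned}\}+C/n\bigr)\,t(z)+C\log n .
\]
Moreover, $\log k_z(X_i)\le-\eta^2e^{2t(z)}/4$ for all but at most $m$ indices.
\end{lemma}

For $G\in\mathcal G$, let $\eps_G$ be the mass of narrow kernels and $\eps'_G\le\eps_G$ the mass of pinned kernels. Let $q^\circ_G=\int_{\{t\le T\}}k_z\,G(dz)$ be the wide part of $q_G$, and put $\mathcal C=\{z:\|\mu\|\le K,\ \sigma_m\le K\}$.

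\begin{theorem}[Upper bounds on the objective]\label{thm:upper}
Let Assumption~\ref{ass:p} hold and $K\le n/(2m)$. On $\Omega_n$, every $G\in\mathcal G$ satisfies
\begin{align}
\Delta_n(G)&\le2\log\Bigl(\Aff(q_G^\circ)+\frac1n\Bigr)+\frac{\kappa-1}{\kappa}\Psi_n(\eps_G)+\frac1\kappa\Psi_n(\eps'_G)+C\frac{K\log n}{n},\label{eq:U1}\\
\Delta_n(G)&\le C\Bigl(1+c_n+\frac{K\log n}{n}\Bigr)-\frac{S_n}{16K^2}\,G(\mathcal C)^K.\label{eq:U2}
\end{align}
\end{theorem}

\begin{proof}[Sketch]
However complicated $G$ is, each realization of $\bar q$ has only $K$ components. An entropy bound handles the wide ones, and Lemma~\ref{lem:one} handles the narrow ones. The event that all draws are narrow controls the upper tail of $t(Z)$.
\end{proof}

\begin{corollary}[Oracle inequality for every architecture]\label{cor:oracle}
Under the same conditions, every $G\in\mathcal G$ satisfies
\[
H^2(q_G,p)\le-2\Delta_n(G)+C\frac{K\log n}{n}+2a_ne^{-1/(2a_n)}\,1\{b_n>1/2\}.
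\]
\end{corollary}

If $G$ maximizes $L_{K,n}$ over some family of networks, then $-\Delta_n(G)\le-\Delta_n(G_0)$ for each $G_0$ in that family. For fixed $G_0$ the right side is an empirical estimate of $\E\,\KL(p\|\bar q)$ under $G_0$. Thus $K$ takes the place of the network complexity in \cite[Theorem~5.1]{plummer}.

\subsection{Large inner samples}

\begin{proposition}[Complete memorization]\label{prop:large}
Let Assumptions~\ref{ass:p}--\ref{ass:K} hold with $K\ge cn$. On $\Omega_n$, every maximizer $\hat G$ has $\eps'_{\hat G}\ge1-o(1)$.
\end{proposition}

\begin{proof}[Sketch]
If wide kernels keep a fixed mass, moving part of it onto the data increases the objective. An EM step shows that the narrow kernels of a maximizer are pinned.
\end{proof}

\section{Statistical Layer}\label{sec:stat}

Let $\hat G$ be any maximizer of $L_{K,n}$ over $\mathcal G$, and let $\hat q=q_{\hat G}$. All statements hold uniformly over the choice of maximizer.

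\subsection{The exact asymptotic error}

\begin{theorem}[Escape and memorization]\label{thm:main}
Under Assumptions~\ref{ass:p}--\ref{ass:K}, with $\eps_n$ given by \eqref{eq:eps},
\[
\|\hat q-p\|_{\TV}=1-(1-\eps_n)\,e^{-\rho_n}+o_P(1).
\]
In addition:
\begin{enumerate}
\item[(a)] If $\rho_n=o_P(1)$, then $\hat q(\mathcal M_n)=\eps_n+o_P(1)$.
\item[(b)] If $c_n\to0$, then $\hat q\{\|x\|>K^{1/4}\}=1-e^{-\rho_n}+o_P(1)$.
\item[(c)] If $c_n=O(1)$ and $\rho_n=O_P(1)$, then
\[
\max_GL_{K,n}(G)=\int p\log p+\Phi_n(\eps_n)-\rho_n+o_P(1).
\]
\end{enumerate}
When $K=o(n)$, the same conclusions hold for any $\hat G$ whose objective is within $o(1)$ of the maximum.
\end{theorem}

By Proposition~\ref{prop:exist}, the last sentence covers sufficiently wide ReLU networks. The next result follows directly from the formula and \eqref{eq:eps}.

\begin{corollary}[The consistency window]\label{cor:window}
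Let Assumptions~\ref{ass:p}--\ref{ass:K} hold.
\begin{enumerate}
\item[(i)] With no floor, $\|\hat q-p\|_{\TV}=o_P(1)$ if and only if $(\log S_n)/K=o_P(1)$ and $K^2/n\to0$.
\item[(ii)] If $\ell=o(\sqrt n)$, then $\|\hat q-p\|_{\TV}=o_P(1)$ if and only if $(\log S_n)/K=o_P(1)$ and $\limsup\kappa K\ell/n\le1$. If $\kappa K\ell/n\to b>1$, the error tends to $1-1/b$.
\end{enumerate}
If $p$ has finite variance, the condition on $S_n$ holds automatically.
\end{corollary}

The memorized mass does not depend on $p$. For example, take $m=1$, no floor and $K\sim\sqrt{2n}$. For every target in Assumption~\ref{ass:p}, a fraction $\eps^*(1)\approx0.26$ of the generated samples asymptotically reproduce a training point to any fixed polynomial accuracy.

\subsection{Minimax rates from the inner sample size}

\begin{theorem}[Rate-optimality without capacity control]\label{thm:minimax}
Let $0<\beta\le m$. Use isotropic kernels, $\ell=(\log n)^2$ and $K=\lceil n^{(\beta+m)/(2\beta+m)}\rceil$. With high probability, uniformly over $p\in\mathcal P_\beta(B)$,
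\[
H^2(\hat q,p)\le C\,n^{-2\beta/(2\beta+m)}(\log n)^{2m+4}.
\]
\end{theorem}

\begin{proof}[Sketch]
The term $K/n$ in Corollary~\ref{cor:oracle} is too large here. Replace draws of width at least $h$ by their conditional mean, which lies in a class of entropy about $h^{-m}$. Each remaining draw adds entropy, but it also makes $\bar q$ fluctuate. For $h^{-m}\approx K^2/n$ the loss from these fluctuations outweighs the added entropy. This leaves an estimation error of about $(K/n)^2$.
\end{proof}

The power of $n$ cannot be improved, by the classical lower bound obtained from small bumps added to $f\equiv1$ on a cube \cite[Chapter~2]{tsybakov}. The floor $n^{-\log n}$ is far smaller than the distance between any two observations, so it does not act as a bandwidth. With the same floor and $K=n$, Theorem~\ref{thm:main} gives $\|\hat q-p\|_{\TV}\to1$.

\section{Counterexamples}\label{sec:counter}

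These examples show what becomes of the conclusions of \cite{plummer} without a compact parameter set.

\begin{counterexample}[Many inner samples]
Let $p$ be standard normal and let $K\gg n$, the schedule of \cite[Section~4.4]{plummer}. Theorem~\ref{thm:main} gives $\|\hat q-p\|_{\TV}\to1$, although $p$ is itself a kernel. Already for $K\asymp\sqrt n$ with no floor, part (c) shows that the maximum of $L_{K,n}$ stays above the population maximum $\int p\log p$ by a positive amount. Compactness is therefore a real restriction.
\end{counterexample}

\begin{counterexample}[Few inner samples]
Suppose $p$ is bounded and $p\{\|x\|>s\}\asymp s^{-\nu}$ with $0<\nu<2$. Then $\log S_n=(2/\nu-1)\log n+O_P(1)$. For $K\sim\alpha\log n$,
\[
\|\hat q-p\|_{\TV}\longrightarrow1-\exp\{-(2/\nu-1)/\alpha\}\quad\text{in probability}.
\]
So $K\to\infty$ does not suffice. On the other hand, Gaussian kernels are consistent for this target when $\log n\ll K\ll\sqrt n$. This is so even though $\int p\,\E\log^-\bar q=\infty$ for every $G$ and $K$, since all draws lie in some compact set with positive probability.
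\end{counterexample}

\begin{counterexample}[Heavy-tailed kernels]
Replace the Gaussian kernel by a Student kernel with $\nu$ degrees of freedom, a remedy proposed in \cite[Section~4.4]{plummer}, and use no floor. Give mass $\eps$ to a kernel of scale $\sigma\le1$ at $X_1$, and mass $1-\eps$ to a fixed kernel. The first kernel is of order $\sigma^{-m}$ at $X_1$ and at least of order $\sigma^\nu$ at every observation. Hence, with $C$ independent of $\sigma$,
\[
L_{K,n}\ge\bigl(m\eps/n-\nu\eps^K\bigr)\log(1/\sigma)-C .
\]
For $K\ge2$ the coefficient is positive when $\eps$ is small, so the objective is unbounded. Light kernel tails are essential to Proposition~\ref{prop:exist}.
\end{counterexample}

\section{Discussion and Outlook}\label{sec:discussion}

For an unrestricted semi-implicit family, the inner sample size is a smoothing parameter. It must be large compared with the logarithm of the sample second moment. It must also be small enough that the reward $\Psi_n(\eps)$ for memorizing does not outweigh the cost $-\log(1-\eps)$ at any fixed mass $\eps>0$.

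Several cases are not settled here. Theorem~\ref{thm:main} excludes bounded $K$, polynomial floors and growing dimension. Theorem~\ref{thm:minimax} requires $\beta\le m$ and a value of $K$ that depends on $\beta$, and we do not know whether it extends to smoother targets. It would also be useful to know which quantity replaces $K$ when the draws come from a learned proposal.

\begin{thebibliography}{99}\small
\bibitem{barron} A.~Barron and T.~Cover. Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory} 37, 1991.
\bibitem{buchanan} S.~Buchanan, D.~Pai, Y.~Ma and V.~De Bortoli. On the edge of memorization in diffusion models. arXiv:2508.17689, 2025.
\bibitem{burda} Y.~Burda, R.~Grosse and R.~Salakhutdinov. Importance weighted autoencoders. \emph{ICLR}, 2016.
\bibitem{chentan} J.~Chen and X.~Tan. Inference for multivariate normal mixtures. \emph{J. Multivariate Anal.} 100, 2009.
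\bibitem{ctz} J.~Chen, X.~Tan and R.~Zhang. Inference for normal mixtures in mean and variance. \emph{Statist. Sinica} 18, 2008.
\bibitem{em} A.~Dempster, N.~Laird and D.~Rubin. Maximum likelihood from incomplete data via the EM algorithm. \emph{J. R. Stat. Soc. B} 39, 1977.
\bibitem{ghosal} S.~Ghosal and A.~van der Vaart. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. \emph{Ann. Statist.} 29, 2001.
\bibitem{gourieroux} C.~Gouri\'eroux and A.~Monfort. \emph{Simulation-Based Econometric Methods}. Oxford University Press, 1996.
\bibitem{hathaway} R.~Hathaway. A constrained formulation of maximum-likelihood estimation for normal mixture distributions. \emph{Ann. Statist.} 13, 1985.
\bibitem{kw} J.~Kiefer and J.~Wolfowitz. Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. \emph{Ann. Math. Statist.} 27, 1956.
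\bibitem{kwon} H.~K.~Kwon and M.~Chae. Minimax optimal density estimation using a shallow generative model with a one-dimensional latent variable. arXiv:2305.06755, 2023.
\bibitem{lee} L.-F.~Lee. Asymptotic bias in simulated maximum likelihood estimation of discrete choice models. \emph{Econometric Theory} 11, 1995.
\bibitem{li} K.~Li and J.~Malik. Implicit maximum likelihood estimation. arXiv:1809.09087, 2018.
\bibitem{maillard} A.~Maillard and S.~Goldt. Memorisation, convergence and generalisation in generative models. arXiv:2605.21402, 2026.
\bibitem{mattei} P.-A.~Mattei and J.~Frellsen. Leveraging the exact likelihood of deep latent variable models. \emph{NeurIPS}, 2018.
\bibitem{mnih} A.~Mnih and D.~Rezende. Variational inference for Monte Carlo objectives. \emph{ICML}, 2016.
\bibitem{morningstar} W.~Morningstar, A.~Alemi and J.~Dillon. PAC$^m$-Bayes: narrowing the empirical risk gap in the misspecified Bayesian regime. \emph{AISTATS}, 2022.
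\bibitem{naulet} Z.~Naulet and J.~Rousseau. Posterior concentration rates for mixtures of normals in random design regression. \emph{Electron. J. Stat.} 11, 2017.
\bibitem{plummer} S.~Plummer. From tail universality to Bernstein--von Mises: a unified statistical theory of semi-implicit variational inference. arXiv:2512.06107, 2025.
\bibitem{rainforth} T.~Rainforth et al. Tighter variational bounds are not necessarily better. \emph{ICML}, 2018.
\bibitem{shu} R.~Shu, H.~Bui, S.~Zhao, M.~Kochenderfer and S.~Ermon. Amortized inference regularization. \emph{NeurIPS}, 2018.
\bibitem{song} Y.~H.~Song and K.~M.~Lee. How many candidates does a one-step world model need? arXiv:2611.11887, 2026.
\bibitem{tam} E.~Tam and D.~Dunson. On the statistical capacity of deep generative models. arXiv:2501.07763, 2025.
\bibitem{tanaka} K.~Tanaka and A.~Takemura. Strong consistency of MLE for finite mixtures of location-scale distributions when the scale parameters are exponentially small. arXiv:math/0605148, 2006.
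\bibitem{tsybakov} A.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{wong} W.~H.~Wong and X.~Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Ann. Statist.} 23, 1995.
\bibitem{yin} M.~Yin and M.~Zhou. Semi-implicit variational inference. \emph{ICML}, 2018.
\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:setup} (Setup and Assumptions)}\label{app:setup}

\subsection{Proof of Proposition~\ref{prop:exist} (Existence)}

In this proof only, constants depend on the data and on $K$.

\emph{Step 1 (Coercivity).} There is $\eta_0>0$ such that every hyperplane is at distance at least $\eta_0$ from some observation. Apply this to the hyperplane through $\mu$ orthogonal to the first eigenvector of $\Sigma$. For $s$ above a constant $s_0$, every $z$ with $t(z)>s$ then has an index $i$ with
\[
\log k_z(X_i)\le mt(z)-\eta_0^2e^{2t(z)}/2\le-\eta_0^2e^{2s}/4 .
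\]
One index serves a set of kernels of mass at least $G(t>s)/n$. Considering the event that all draws lie in this set gives
\[
N(G):=\E P_n\log^-\bar q\ \ge\ c\,e^{2s}\,G(t>s)^K\qquad(s\ge s_0).
\]
Hence $\int t\,dG\le C+\frac12\log(1+N(G))$. Since $\log^+\bar q\le m\sum_jt(Z_j)$, we get $L_{K,n}(G)\le C+C\log(1+N(G))-N(G)$ whenever $N(G)<\infty$. So the supremum is finite. Along a maximizing sequence $N(G)$ is bounded, and therefore $G(t>s)\le Ce^{-2s/K}$.

\emph{Step 2 (Attainment).} Adjoin a point $\infty$ to the locally compact space $\mathcal Z$, and put $k_\infty=0$. If $z\to\infty$ with $t(z)$ bounded, then $k_z(x)\to0$. The laws of $(Z,t(Z))$ along the maximizing sequence are tight, so along a subsequence we may couple the draws to converge almost surely. The variables $P_n\log^+\bar q$ are uniformly integrable by Step~1. By Fatou's lemma, the limit law has objective at least the supremum. Moving its mass at $\infty$ to any fixed kernel only increases $\bar q$.

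\emph{Step 3 (Networks).} We argue as in \cite[Theorem~3]{mattei}. Condition a maximizer on growing compact sets. The objectives converge to the maximum by dominated convergence. On a compact set, $P_n\log\bar q$ is continuous in the draws, so we may pass to finitely supported laws. Such a law is obtained by applying a step function and then the output map to $\mathcal N(0,1)$. Linear interpolation on shrinking intervals turns the step function into ReLU networks with range in a fixed compact set, and the objectives converge. \qed

\subsection{The event $\Omega_n$}

\begin{lemma}[General position]\label{lem:gp}
Under Assumption~\ref{ass:p}, $p(\mathcal M_n)=o_P(1)$, and the following hold with high probability.
\begin{enumerate}
\item[(G1)] All observations lie in $\mathbb B_R$.
\item[(G2)] No hyperplane is within $\eta$ of $m+1$ observations, and no hyperplane $\{x_j=\mathrm{const}\}$ is within $\eta$ of two observations.
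\end{enumerate}
\end{lemma}

\begin{proof}
Markov's inequality gives (G1). Suppose $m+1$ observations are within $\eta$ of a hyperplane. Their projections $y_i$ onto it are affinely dependent, so $\sum\alpha_iy_i=0$ and $\sum\alpha_i=0$ with $\alpha_{i_0}=1=\max|\alpha_i|$. Then $\|\sum\alpha_iX_i\|\le(m+1)\eta$. Thus $X_{i_0}$ is within $(m+1)\eta$ of the affine hull of the other $m$ points. Given those points, the probability that this occurs with $X_{i_0}\in\mathbb B_R$ is at most $CR^{m-1}\eta$. A union bound gives $Cn^{m+1}R^{m-1}\eta\to0$. Coordinate hyperplanes contribute at most $Cn^2R^{m-1}\eta\to0$.

Finally, the mean of $p(\mathcal M_n)$ is the probability that a new observation falls in $\mathcal M_n$. In that case (G2) fails for the $n+1$ points, which has vanishing probability by the same argument.
\end{proof}

The next lemma is the standard affinity argument \cite{barron,wong}.

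\begin{lemma}[Likelihood ratios]\label{lem:lr}
Let $R,\xi>0$ satisfy $3\xi|\mathbb B_R|\le n^{-2}$. Let $\mathcal F$ be a class of nonnegative functions with a $\xi$-net of size $N$ in the supremum norm on $\mathbb B_R$. Outside an event of probability $n^{-2}$, if all observations lie in $\mathbb B_R$, then
\[
P_n\log\frac{f+\xi}{p}\le2\log\Bigl(\Aff(f)+\frac1n\Bigr)+\frac{2\log(Nn^2)}{n}\qquad\text{for all }f\in\mathcal F .
\]
\end{lemma}

\begin{proof}
If $g$ is the net point for $f$, put $u=(g+2\xi)1_{\mathbb B_R}$. Then $f+\xi\le u\le f+3\xi$ on $\mathbb B_R$, and so $\Aff(u)\le\Aff(f)+1/n$. The product $\prod_i\sqrt{u(X_i)/p(X_i)}$ has mean $\Aff(u)^n$. Apply Markov's inequality and a union bound over the net.
\end{proof}

\begin{lemma}[Covering kernels]\label{lem:cover}
For large $u$ with $R\le e^u$, the class $\{k_z:t(z)\le u\}\cup\{0\}$ has an $e^{-u}$-net on $\mathbb B_R$ of size $e^{Cu}$.
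\end{lemma}

\begin{proof}
We have $k_z\le e^{-u}$ on $\mathbb B_R$ if $\sigma_m\ge e^{mu}$. The same holds if $\sigma_m<e^{mu}$ and $\|\mu\|\ge R+e^{(m+1)u}$. The remaining pairs $(\mu,\Sigma)$ form a convex set of diameter $e^{Cu}$, on which $z\mapsto k_z(x)$ is $e^{Cu}$-Lipschitz uniformly in $x$.
\end{proof}

Apply the last two lemmas with $u=T$ and $\xi=e^{-T}$. With high probability, every $f$ that equals $K^{-1}$ times a sum of at most $K$ wide kernels satisfies
\begin{equation}\label{eq:G3}
P_n\log\frac{f+e^{-T}}{p}\le2\log\Bigl(\Aff(f)+\frac1n\Bigr)+C\frac{K\log n}{n}.
\end{equation}
We let $\Omega_n$ be a high-probability event on which (G1), (G2) and \eqref{eq:G3} hold.

\section{Proofs for Section~\ref{sec:approx} (Approximation Layer)}

\subsection{Proof of Theorem~\ref{thm:tail} (Tail repair)}

\emph{Step 1 (A fixed approximant).} Let $s_j=\exp(2^j)$, and let $g$ be the mixture of the laws $\mathcal N(0,s_j^2I)$, $j\ge0$, with weights proportional to $(j+1)^{-2}$. The least $j$ with $s_j\ge\|x\|$ has $s_j\le e+\|x\|^2$, so $g(x)\ge c(e+\|x\|^2)^{-m-2}$. Thus $\log g$ is $p$-integrable. So is $\log p$, because $p$ is bounded and $\int p\log^+(g/p)\le1$.

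Finite isotropic Gaussian mixtures are dense in the densities under $L^1$, so a sequence $q_r$ of them converges to $p$ almost everywhere. The functions $\log[p/((1-\delta)q_r+\delta g)]$ are bounded above by the integrable function $\log(p/(\delta g))$. By Fatou's lemma we can fix $r$ so that $q_*=(1-\delta)q_r+\delta g$ satisfies $\KL(p\|q_*)\le3\delta$.

\emph{Step 2 (Truncation).} Assume $\rho_n\le\bar\rho$. Let $J$ be least with $2^J\ge(\bar\rho+1)K$, so that $s_J^2\ge KS_n$. Call $\mathcal N(0,s_J^2I)$ the top kernel. In $q_*$, move the weights of all scales $s_j$ with $j>J$ to the top kernel, and call the result $q_*^J$. Then $q_*(x)\le q_*^J(x)e^{\|x\|^2/(2s_J^2)}$, and so
\[
P_n\log q_*^J\ge P_n\log q_*-1/K .
\]
Put $v=e^{-\rho_n-\delta}$. Let $G_0$ give weight $v$ to the mixing law of $q_*^J$ and weight $1-v$ to the top kernel. It has $O(\log K)$ atoms, each of mass at least $c/(\log K)^2$, and they satisfy the stated bounds.

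\emph{Step 3 (The draws).} Let $E$ be the event that every atom has empirical frequency at least $1-\delta$ times its mass. Chernoff's bound gives $\Pr(E^c)=o(1/K)$. We distinguish three cases.
\begin{itemize}
\item On $E$, we have $\bar q\ge(1-\delta)vq_*^J$.
\item If $E$ fails but the top kernel is drawn, then $P_n\log\bar q\ge-CK$.
\item The top kernel is missed with probability at most $v^K=e^{-\delta K}/S_n$, and then $P_n\log\bar q\ge-C(K+S_n)$.
\end{itemize}
The last two cases contribute at least $-o(1)$. By the law of large numbers,
\[
\Delta_n(G_0)\ge\log(1-\delta)-\rho_n-\delta-3\delta-o_P(1).
\]
Since $\log(1-\delta)\ge-2\delta$, the claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:spike} (Memorizing laws)}

\emph{Step 1 (Construction).} Work on $\Omega_n$, where $\log S_n=O(\log n)$. Apply Theorem~\ref{thm:tail} with $K_0=\lfloor\delta K/2\rfloor$ draws and $\bar\rho=1$. It gives $G_0$ with $L_{K_0,n}(G_0)\ge P_n\log p-8\delta$. The atoms of $G_0$ satisfy $-n^C\le\log k_z(X_i)\le C$.

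Let $d=m$ for isotropic or diagonal kernels, and otherwise let $d$ maximize $d(m-d+1)$. In all cases $d(m-d+1)=\kappa$. Form $N_b=\lfloor n/(m-d+1)\rfloor$ disjoint blocks of $m-d+1$ observations. Put
\[
\tau(u)=\min\{\ell,\ (1-\delta)(K/2)\log(1/u)\}.
\]
To draw from $G$, take $U$ uniform on $(0,1)$. If $U>\eps$, draw from $G_0$. Otherwise choose a block uniformly and return a \emph{spike}. This is the kernel centered at a point of the block, with variance $R^2$ along the affine hull of the block and variance $e^{-2\tau(U)}$ in the $d$ normal directions. Its logarithm is at least $d\tau(U)-C\log n$ on its block, and at least $-n^Ce^{2\tau(U)}$ at every observation.

Let $M$ be the number of draws from $G_0$, and let $\bar q_0\le C$ be their contribution to $\bar q$.

\emph{Step 2 (The regular part).} Given $M\ge1$, the mean of $P_n\log\bar q_0$ is $\log(M/K)+L_{M,n}(G_0)$, which is at least $-n^C$. Except with probability $e^{-cK}$, we have $M\ge(1-\delta)(1-\eps)K\ge K_0$. Monotonicity in the number of draws gives
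\[
\E[P_n\log\bar q_0;\,M\ge1]\ge P_n\log p+\log(1-\eps)-10\delta-o_P(1).
\]

\emph{Step 3 (All draws are spikes).} Use the spike with the largest $U$. The event $M=0$ contributes at least
\[
-n^C\int_0^\eps u^{-(1-\delta)K}\,Ku^{K-1}\,du=-n^C\eps^{\delta K}/\delta=-o(1).
\]

\emph{Step 4 (The gain).} Fix $X_i$ in a block. Let $E_j$ be the event that $M\ge1$ and that draw $j$ is the only spike on this block. These events are disjoint. Given that draw $j$ is such a spike, $E_j$ has probability at least $1-K/N_b-\eps^{K-1}=1-o(1)$, whatever the value of $U_j$. On $E_j$,
\[
\log\bar q(X_i)-\log\bar q_0(X_i)\ge(d\tau(U_j)-C\log n)_+ .
\]
The left side is nonnegative whenever $M\ge1$. Its integral over that event is therefore at least
\[
(1-o(1))\frac K{N_b}\int_0^\eps(d\tau(u)-C\log n)_+\,du\ \ge\ (1-\delta-o(1))\Psi_n(\eps)-C\frac{K\log n}{n},
\]
because $d/N_b\ge\kappa/n$. All but at most $m$ observations belong to blocks. Average over $i$ and add Steps~2 and~3. \qed

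\subsection{Proof of Proposition~\ref{prop:holder} (Smooth targets)}

\emph{Step 1 (A positive multiscale expansion).} Related dyadic expansions in Gaussian kernels are used in \cite{naulet}. Write $u^{(j)}=2^{jm}u(2^j\cdot)$. Let $\chi$ be smooth, even, compactly supported and equal to one near the origin. Define Schwartz functions by their Fourier transforms:
\[
\hat u=\chi,\qquad\hat u_0(\omega)=\chi(\omega)e^{\|\omega\|^2/2},\qquad
\hat u_1(\omega)=\{\chi(\omega)-\chi(2\omega)\}e^{\|\omega\|^2/2}.
\]
Let $J$ be largest with $2^J\le K^{1/(\beta+m)}$. Put $g_{j_0}=u_0^{(j_0)}*f$, and $g_j=u_1^{(j)}*f$ for $j_0<j\le J$. The Fourier multipliers telescope, so
\[
f_J:=\sum_{j=j_0}^J\phi^{(j)}*g_j=u^{(J)}*f .
\]
All moments of $u_1$ vanish, as do all moments of $u$ of positive order, and $\int u=\int u_0=1$. Taylor's theorem gives $\|f_J-f\|_\infty\le C\zeta$ and $\|g_j\|_\infty\le C_02^{-j\beta}$ for $j>j_0$. It also gives $g_{j_0}\to f$ uniformly as $j_0\to\infty$.

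Add the constant $C_02^{-j\beta}$ to each $g_j$ with $j>j_0$, and subtract the total from $g_{j_0}$. This leaves $f_J$ unchanged. For a large fixed $j_0$, we now have $0\le g_j\le C2^{-j\beta}$ for all $j$, and $g_{j_0}\ge1/(2B)$.

\emph{Step 2 (The mixing law).} With $s=2^{-j}$,
\[
\phi(x)\phi^{(j)}(x-y)=\mathcal N(y;0,(1+s^2)I)\,k_{j,y}(x),\qquad
k_{j,y}=\mathcal N\Bigl(\frac y{1+s^2},\frac{s^2}{1+s^2}I\Bigr).
\]
Let $G^*$ select $k_{j,y}$ with density proportional to $g_j(y)\,\mathcal N(y;0,(1+s^2)I)$. Then $q_{G^*}=\phi f_J/\int\phi f_J$, which proves the first claim. Since $k_{j,y}\le C2^{jm}$ and $\beta\le m$,
\[
\int k_z(x)^2\,G^*(dz)\le C\phi(x)\sum_{j=j_0}^J2^{j(m-\beta)}\le C\phi(x)\,K\zeta^2\log K .
\]

\emph{Step 3 (The Jensen gap).} The variable $W=\bar q(x)/q_{G^*}(x)$ has mean one and variance $v(x)\le C\zeta^2(\log K)/\phi(x)$. We have
\[
\E\log(1/W)=\E[W-1-\log W]\le2v(x)+\E[\log(1/W);\,W<1/2],
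\]
and $\Pr(W<1/2)\le4v(x)$. Except with probability $e^{-cK}$, some draw has $j=j_0$ and $\|y\|\le1$, and then $\log(1/W)\le C(\log K+\|x\|^2)$. In every case, the first draw gives $\log(1/W)\le CK^2(1+\|x\|^2+\|y_1\|^2)$. Use Cauchy--Schwarz on the exceptional event. When $v(x)>1$, apply these two bounds directly to $\E\log(1/W)$. This yields
\[
\E\log(1/W)\le C(\log K+\|x\|^2)\bigl(\min\{1,v(x)\}+1/K\bigr).
\]
Integrate against $p\le B\phi$, splitting at $\|x\|=\log K$ and using $1/K\le\zeta^2$. \qed

\section{Proofs for Section~\ref{sec:opt} (Optimization Layer)}

\subsection{Proof of Lemma~\ref{lem:one} (One narrow kernel)}

Write $t=t(z)>T$. Let $d$ be the largest index with $\eta^2/\sigma_d^2\ge4mt$. It exists by \eqref{eq:T}. Let $F$ be the affine space through $\mu$ spanned by eigenvectors $d+1,\dots,m$, taken to be coordinate vectors when $\Sigma$ is diagonal. Let $I(z)$ index the observations within $\eta$ of $F$. For $i\notin I(z)$,
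\[
\log k_z(X_i)\le mt-\eta^2/(2\sigma_d^2)\le-mt\le-T .
\]
The maximality of $d$ and the inequality $\log t\le t/n+\log n$ give, at every $x$,
\[
\log^+k_z(x)\le dt+\tfrac m2\log(4mt/\eta^2)\le(d+C/n)t+C\log n .
\]

For full covariances, $|I(z)|\le m-d+1$. Otherwise, take $m-d+2$ observations near $F$ and adjoin $d-1$ others to $F$. The resulting affine space lies in a hyperplane that violates (G2). For the other two classes, $F$ lies in a coordinate hyperplane, so $|I(z)|\le1$. In all cases $d\,|I(z)|\le\kappa$, and $d\,|I(z)|\le\kappa-1$ unless $|I(z)|$ attains its bound.

Suppose it does attain its bound. Then the $\eta$-neighborhood of $F$ lies in $\mathcal M_n$. For full covariances this follows by adjoining $d-1$ observations as before. For diagonal kernels it is immediate, and for isotropic kernels $F=\{\mu\}$. By Markov's inequality, $k_z$ puts mass at most $m\sigma_d^2/\eta^2\le1/T$ outside this neighborhood. So $z$ is pinned, and the bound on the sum follows.

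Finally, at most $m$ observations are within $\eta$ of the hyperplane through $\mu$ orthogonal to the first eigenvector. At the others, $\log k_z\le mt-\eta^2e^{2t}/2\le-\eta^2e^{2t}/4$. \qed

\subsection{Proof of Theorem~\ref{thm:upper} (Upper bounds)}

\emph{Step 1 (Fixed draws).} Fix $z_1,\dots,z_K$, and write $t_j=t(z_j)$ and $f=K^{-1}\sum_{t_j\le T}k_{z_j}$. By Lemma~\ref{lem:one},
\[
\bar q(X_i)\le\bigl(f(X_i)+e^{-T}\bigr)\prod_{j:\ t_j>T,\ i\in I(z_j)}\bigl(1+e^Tk_{z_j}(X_i)\bigr).
\]
The products contain at most $mK$ factors in total over all $i$. Each has logarithm at most $1+T+\log^+k_{z_j}(X_i)$.

Put $\Xi=e^{2\min_jt_j}\,1\{\min_jt_j>T\}$. If $\Xi>0$, then $f=0$, and at least $n-mK\ge n/2$ observations satisfy the better bound
\begin{equation}\label{eq:allnarrow}
\log\bar q(X_i)\le-\eta^2\Xi/4\le-T-\eta^2\Xi/8 .
\end{equation}
Summing over $i$ and using \eqref{eq:G3}, we obtain
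\begin{equation}\label{eq:path}
\begin{split}
P_n\log\frac{\bar q}{p}\le{}&2\log\Bigl(\Aff(f)+\frac1n\Bigr)-\frac{\eta^2}{16}\Xi+C\frac{K\log n}{n}\\
&+\frac1n\sum_{t_j>T}\bigl(\kappa-1+1\{z_j\text{ pinned}\}+C/n\bigr)t_j .
\end{split}
\end{equation}

\emph{Step 2 (Averaging).} We may assume $L_{K,n}(G)>-\infty$. Then $\Pi=\max(1,\E\Xi)$ is finite, by \eqref{eq:allnarrow}. Let $\mathcal A$ be a measurable set of narrow kernels. The event that all draws lie in $\mathcal A\cap\{t>s\}$ shows that
\[
G(\mathcal A\cap\{t>s\})^K\,e^{2s}\le\Pi\qquad(s\ge0).
\]
Integrate this tail bound after shifting $s$ by $\frac12\log\Pi$:
\begin{equation}\label{eq:tmean}
\int_{\mathcal A}t\,dG\le\frac{\log\Pi}2+\int_0^\ell\min\{G(\mathcal A),e^{-2s/K}\}\,ds
=\frac{\log\Pi}2+\frac n{\kappa K}\Psi_n(G(\mathcal A)).
\end{equation}
Maximizing over $\Pi\ge1$ shows that
\begin{equation}\label{eq:absorb}
\frac{CK}n\log\Pi-\frac{\eta^2}{32}(\Pi-1)\le C'\frac{K\log n}{n}.
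\end{equation}
Take expectations in \eqref{eq:path}. For the first term use Jensen's inequality and $\E f=q_G^\circ$. For the sum, apply \eqref{eq:tmean} to the narrow kernels and to the pinned kernels, and then use \eqref{eq:absorb}. The coefficient $C/n$ adds at most $Ca_n/n\le CK/n$. This proves \eqref{eq:U1}.

\emph{Step 3 (Tails).} For $z=(\mu,\Sigma)\in\mathcal C$, put $\tilde z=(\mu,2\Sigma)$. Then $t(\tilde z)\le t(z)$, and
\[
k_z(x)\le2^{m/2}k_{\tilde z}(x)\,e^{-\|x-\mu\|^2/(4K^2)}\le Ck_{\tilde z}(x)\,e^{-(1+\|x\|^2)/(8K^2)} .
\]
Apply \eqref{eq:path} to $\tilde z_1,\dots,\tilde z_K$ if all draws lie in $\mathcal C$, and to $z_1,\dots,z_K$ otherwise. In both cases,
\[
P_n\log\frac{\bar q}{p}\le C+C\frac{K\log n}{n}+\frac Cn\sum_{t_j>T}t_j-\frac{S_n}{8K^2}\,1\{z_1,\dots,z_K\in\mathcal C\}.
\]
Average this inequality with \eqref{eq:path}, which retains the term $-\eta^2\Xi/32$. Take expectations and use \eqref{eq:tmean}, \eqref{eq:absorb} and $\Psi_n(1)\le c_n$. This proves \eqref{eq:U2}. \qed

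\subsection{Proof of Corollary~\ref{cor:oracle} (Oracle inequality)}

Put $D=2-2\Aff(q_G^\circ)$. Then $D\ge H^2(q_G,p)$ and $D\ge2-2\sqrt{1-\eps_G}\ge\eps_G$. By \eqref{eq:U1} and $\log x\le x-1$,
\[
\Delta_n(G)\le-D/2+\{\Psi_n(\eps_G)-\eps_G/2\}+CK(\log n)/n .
\]
The term in braces is nonpositive if $b_n\le1/2$. In general it is at most $\int_0^1(a_n\log(1/u)-1/2)_+\,du=a_ne^{-1/(2a_n)}$. \qed

\subsection{Proof of Proposition~\ref{prop:large} (Complete memorization)}

\emph{Step 1 (A competing law).} Fix $w_0>0$, and suppose that the wide kernels have $\hat G$-mass at least $w_0$. Put $\tau=\min\{\ell,(\log n)^2\}$. Define $G'$ by keeping each narrow draw and replacing each wide draw independently. The replacement is $\mathcal N(0,R^2I)$ with probability $1/2$, and $\mathcal N(X_i,e^{-2\tau}I)$ with probability $1/(2n)$ for each $i$.

Let $M$ be the number of replaced draws. Nothing changes if $M=0$. Let $Y_i$ and $Y_i'$ be the contributions of the kept draws and of the new draws to the new mixture $\bar q'(X_i)$. Put $V=e^{mT}$ and $\theta_i=V/(Y_i+V)$. Wide kernels are bounded by $V$. For $M\ge1$, concavity of the logarithm gives
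\[
\log\frac{\bar q'(X_i)}{\bar q(X_i)}\ge\log\frac{Y_i+Y_i'}{Y_i+V}
=\log\Bigl(1-\theta_i+\theta_i\frac{Y_i'}V\Bigr)\ge\theta_i\log\frac{Y_i'}V .
\]
Given $M$, the variables $\theta_i$ and $Y_i'$ are independent. For $M\ge1$ we always have $\log(Y_i'/V)\ge-Ke^{3(\log n)^2}$.

\emph{Step 2 (The competitor is better).} Except with probability $e^{-w_0K/8}$, we have $M\ge w_0K/2$. Condition on such an $M$. Except with probability $e^{-M/8}$, at least $M/4$ new draws equal $\mathcal N(0,R^2I)$, and then $\log Y_i'\ge-C\log n$. The number of new draws centered at $X_i$ is binomial with mean $M/(2n)$, which is bounded below. By the Paley--Zygmund inequality it is at least $M/(4n)$ with probability at least some $\pi_0>0$, and then $\log Y_i'\ge m\tau-C\log n$. As $\tau/\log n\to\infty$, it follows that $\E[\log(Y_i'/V)\mid M]\ge1$. Therefore
\[
L_{K,n}(G')-L_{K,n}(\hat G)\ge\frac1n\sum_i\E\theta_i-e^{-c'K}
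\]
for some $c'>0$. Let $\pi_i=\hat G\{z\text{ narrow}:k_z(X_i)>e^{-T}\}$. Lemma~\ref{lem:one} gives $\sum_i\pi_i\le m$. If no draw lies in this set, then $\theta_i\ge1/2$. By convexity,
\[
\frac1n\sum_i\E\theta_i\ge\frac12\Bigl(1-\frac mn\Bigr)^K\ge\frac12e^{-2mK/n}>e^{-c'K}.
\]
This contradicts maximality. Since $w_0$ was arbitrary, $\eps_{\hat G}\ge1-o(1)$.

\emph{Step 3 (Each kernel is a weighted maximum likelihood fit).} Define continuous positive weights
\[
\omega_i(z)=\E\frac{k_z(X_i)}{k_z(X_i)+\sum_{j\ge2}k_{Z_j}(X_i)},\qquad Z_j\sim\hat G .
\]
Let $z'$ maximize $\sum_i\omega_i(z)\log k_{z'}(X_i)$ over $\mathcal Z$. Its mean is the weighted sample mean. Its covariance is the weighted sample covariance, its diagonal, or its average eigenvalue times $I$, according to the class, with eigenvalues below $e^{-2\ell}$ raised to $e^{-2\ell}$. The maximizer is unique, by strict concavity in the precision matrix, and it is continuous in $z$.

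Let $G''$ be the image of $\hat G$ under the map that sends $z$ to $z'$ on a compact set $\mathcal K$ and fixes all other points. Jensen's inequality, used as in the EM algorithm \cite{em}, gives
\[
L_{K,n}(G'')-L_{K,n}(\hat G)\ge\frac Kn\int_{\mathcal K}\sum_i\omega_i(z)\log\frac{k_{z'}(X_i)}{k_z(X_i)}\,\hat G(dz).
\]
The integrand is nonnegative and vanishes only if $z'=z$. Hence $z'=z$ for $\hat G$-almost every $z$.

\emph{Step 4 (Narrow fixed points are pinned).} Let $z=z'$ be narrow, and normalize its weights to sum to one. Some unit vector $u$ has weighted variance at most $e^{-2T}$. For isotropic and diagonal kernels, $u$ can be taken to be a coordinate vector. By (G2), we have $|u^\top(X_i-\mu)|>\eta$ outside a set of $m$ observations in the full case, and outside a single observation otherwise. The observations outside this set have total weight at most $e^{-2T}/\eta^2$.

In the full case, let $F$ be a hyperplane through the $m$ observations. In the diagonal case, let $F$ be the hyperplane orthogonal to $u$ through the single observation. In the isotropic case, let $F$ be that observation. The description of $z'$ and \eqref{eq:T} give
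\[
\int\operatorname{dist}(x,F)^2k_z(x)\,dx\le4R^2e^{-2T}/\eta^2+me^{-2\ell}\le\eta^2/T .
\]
The $\eta$-neighborhood of $F$ lies in $\mathcal M_n$, so $z$ is pinned by Markov's inequality. Thus $\eps'_{\hat G}=\eps_{\hat G}$. \qed

\section{Proofs for Section~\ref{sec:stat} (Statistical Layer)}

\subsection{Proof of Theorem~\ref{thm:main} (Escape and memorization)}

If $K\ge(\log n)^2$, then $\min(K/2,\ell)\gg\log n$. Otherwise $K\log n/n$ is negligible. Hence
\[
K(\log n)/n=o(1+c_n).
\]
It suffices to prove the claims along subsequences of four types: $K=o(n)$ with $c_n$ tending to zero, to a positive constant, or to infinity; and $K\ge cn$. In the last three cases $K\ge c\sqrt n$, so $\rho_n\to0$ on $\Omega_n$. In the first three we use only that $\hat G$ is within $o(1)$ of the maximum. Write $\eps,\eps',q^\circ$ for the quantities attached to $\hat G$.

\emph{Case 1: $c_n\to0$.} Here $\eps_n\le1-e^{-c_n}\to0$. Put $w=e^{-\rho_n}$. Comparison with the single kernel $\mathcal N(0,S_nI)$ gives $\Delta_n(\hat G)\ge-C(1+\log S_n)$. By \eqref{eq:U2} and the inequality $1+K\rho\le\sqrt K\,e^{\sqrt K\rho}$,
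\begin{equation}\label{eq:mass}
\hat G(\mathcal C)\le(CK^{5/2})^{1/K}e^{-\rho_n(1-K^{-1/2})}\le w+o(1),
\end{equation}
uniformly in $\rho_n\ge0$.

Let $q_1$ be the part of $\hat q$ coming from wide kernels in $\mathcal C$, and $q_2$ the part coming from kernels outside $\mathcal C$. A kernel outside $\mathcal C$ has either $\sigma_m>\sqrt K$, or $\sigma_m\le\sqrt K$ and $\|\mu\|>K$. In both cases it gives mass at most $CK^{-1/4}$ to the ball $\mathbb B=\mathbb B_{K^{1/4}}$. Hence
\[
\Aff(q_2)\le\sqrt{q_2(\mathbb B)}+\sqrt{p(\mathbb B^c)}=o(1),\qquad\Aff(q^\circ)\le\Aff(q_1)+o(1).
\]
On $\{\rho_n\le\bar\rho\}$, Theorem~\ref{thm:tail} and \eqref{eq:U1} give $\Aff(q_1)\ge\sqrt w-o_P(1)$. On the complement, $\sqrt w\le e^{-\bar\rho/2}$. Since $\bar\rho$ is arbitrary, this lower bound on $\Aff(q_1)$ holds without restriction. With \eqref{eq:mass},
\[
\int(\sqrt{q_1}-\sqrt{wp})^2\le\hat G(\mathcal C)+w-2\sqrt w\,\Aff(q_1)\le o_P(1).
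\]
So $q_1-wp\to0$ in $L^1$ in probability. It follows that
\[
w-o_P(1)\le\int\min(\hat q,p)\le\hat G(\mathcal C)+\Aff(q_2)\le w+o_P(1).
\]
This proves the total-variation formula. Part (a) follows because $p(\mathcal M_n)=o_P(1)$. Part (b) holds because $q_1(\mathbb B)=w+o_P(1)$ and $q_2(\mathbb B^c)\ge1-w-o_P(1)$. Part (c) follows from Theorem~\ref{thm:tail}, from \eqref{eq:U1} with $\Aff(q^\circ)\le\sqrt w+o_P(1)$, and from $P_n\log p\to\int p\log p$.

\emph{Case 2: $c_n\to c\in(0,\infty)$.} Here $\eps_n$ stays away from one, so Theorem~\ref{thm:spike} gives $\Delta_n(\hat G)\ge\Phi_n(\eps_n)-o_P(1)$. By \eqref{eq:U1}, $\Aff(q^\circ)$ then stays away from zero, and the term $1/n$ there is negligible. Put $\alpha=\Aff(q^\circ)^2/(1-\eps)\le1$. Inequality \eqref{eq:U1} becomes
\[
\Delta_n(\hat G)\le\log\alpha+\frac{\kappa-1}\kappa\Phi_n(\eps)+\frac1\kappa\Phi_n(\eps')+\frac1\kappa\log\frac{1-\eps}{1-\eps'}+o_P(1).
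\]
Both logarithms are nonpositive, and $\Phi_n\le\Phi_n(\eps_n)$. This proves (c). It also forces $\alpha\to1$, $\eps-\eps'\to0$ and $\Phi_n(\eps_n)-\Phi_n(\eps')\to0$ in probability. By strong concavity, $\eps'-\eps_n\to0$.

Thus $q^\circ-(1-\eps_n)p\to0$ in $L^1$. The rest of $\hat q$ has mass $\eps_n+o_P(1)$, and all but $o_P(1)$ of it lies in $\mathcal M_n$. Since $p(\mathcal M_n)=o_P(1)$, this proves (a) and the total-variation formula.

\emph{Case 3: $c_n\to\infty$ and $K=o(n)$.} Here $\eps_n\to1$. Apply Theorem~\ref{thm:spike} with mass $1-\delta$. By concavity of $\Psi_n$, with high probability,
\[
\Delta_n(\hat G)\ge(1-3\delta)\Psi_n(1)-o(c_n).
\]
The integrand defining $\Psi_n$ is at least $c_n(1-u)$. So \eqref{eq:U1} gives
\[
\Delta_n(\hat G)\le\Psi_n(1)-c_n(1-\eps')^2/(2\kappa)+o(c_n).
\]
Since $\Psi_n(1)\le c_n$ and $\delta$ is arbitrary, $\eps'\to1$ in probability. Hence $\hat q(\mathcal M_n)\to1$ and $\|\hat q-p\|_{\TV}\to1$.

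\emph{Case 4: $K\ge cn$.} Again $\eps_n\to1$. Proposition~\ref{prop:large} gives $\eps'\to1$, and we conclude as in Case~3. \qed

\subsection{Proof of Theorem~\ref{thm:minimax} (Rate-optimality)}

In this proof $R=\log n$, $\xi=n^{-3}$ and $h^m=n/(K^2(\log n)^3)$, so $h\to0$. Constants depend only on $m,\beta,B$. With high probability all observations lie in $\mathbb B_R$. Call a kernel \emph{fine} if $\sigma<h$ and \emph{coarse} otherwise.

\emph{Step 1 (Entropy).} A mixture $q$ of coarse kernels extends to an entire function with $|q(x+iy)|\le h^{-m}e^{\|y\|^2/(2h^2)}$. By Cauchy's estimates, its Taylor coefficient of multi-index $\alpha$ at a real point is at most $Ch^{-m-|\alpha|}$. On a cube of side $h$, truncating at degree $C\log n$ in each variable therefore costs at most $\xi/2$. Rounding each coefficient to one of $n^C$ values costs another $\xi/2$. Since $(CR/h)^m$ cubes cover $\mathbb B_R$, these mixtures have a $\xi$-net of logarithmic size at most
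\[
D=Ch^{-m}(\log n)^{2m+1}.
\]
For $0\le N\le K$, consider the densities $f=K^{-1}\{(K-N)q+\sum_{j\le N}k_{z_j}\}$, with $q$ as above and $z_j\in\mathcal Z$. By Lemma~\ref{lem:cover} with $u=\ell$, they have a $\xi$-net of logarithmic size $D+CN\ell$. Lemma~\ref{lem:lr} and a union bound over $N$ show that, with high probability, all of them satisfy
\begin{equation}\label{eq:sieve}
P_n\log(f/p)\le-H^2(f,p)+C(D+N\ell)/n .
\end{equation}

\emph{Step 2 (Averaging the coarse draws).} Fix $G$, write $q=q_G$, and let $\eps$ now denote the mass of fine kernels. Put $Y_j=k_{Z_j}$ if $Z_j$ is fine. Otherwise let $Y_j$ be the normalized coarse part of $q$. The $Y_j$ are i.i.d.\ with mean $q$. Put $\tilde q=K^{-1}\sum_jY_j$ and $\mathcal H=\E H^2(\tilde q,p)$. Convexity gives $H^2(q,p)\le\mathcal H$. Jensen's inequality, conditionally on the positions and values of the fine draws, and \eqref{eq:sieve} give
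\begin{equation}\label{eq:coarse}
\Delta_n(G)\le\E P_n\log(\tilde q/p)\le-\mathcal H+C(D+K\eps\ell)/n .
\end{equation}

\emph{Step 3 (Fine draws create variance).} Fix $x$, and evaluate all functions at $x$. Put $\psi(y)=\E\sqrt{(y+Y_2+\dots+Y_K)/K}$. The centered conditional means of $\sqrt{\tilde q}$ given the individual $Y_j$ are orthogonal projections onto orthogonal subspaces, so $\operatorname{Var}\sqrt{\tilde q}\ge K\operatorname{Var}\psi(Y_1)$. For $y\ge y'$, Jensen's inequality gives
\[
\psi(y)-\psi(y')\ge\frac{y-y'}{2K\sqrt{y/K+q}} .
\]
Now $\operatorname{Var}\psi(Y_1)=\E(\psi(Y_1)-\psi(Y_2))_+^2$. Applying Jensen's inequality in $Y_2$ and integrating over $x$, we obtain
\begin{equation}\label{eq:var}
\mathcal H\ge\int\operatorname{Var}\sqrt{\tilde q}\,dx\ge\frac14\int_{\{\sigma<h\}}\int\frac{(k_z-q)_+^2}{k_z+Kq}\,dx\,G(dz).
\end{equation}

Tile $\R^m$ by cubes of side $h$. A fine kernel gives mass at least $c_0=c_0(m)>0$ to the cube $Q_z$ containing its mean. Call a cube $Q$ heavy if $q(Q)>4\|p\|_\infty h^m$. The union $U$ of the heavy cubes has $p(U)\le q(U)/4$, so
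\[
H^2(q,p)\ge\bigl(\sqrt{q(U)}-\sqrt{p(U)}\bigr)^2\ge q(U)/4 .
\]
The fine kernels with heavy $Q_z$ therefore have $G$-mass at most $4\mathcal H/c_0$. For the other fine kernels, Cauchy--Schwarz on $Q_z$ bounds the inner integral in \eqref{eq:var} below by
\[
\frac{(c_0-q(Q_z))_+^2}{1+Kq(Q_z)}\ge\frac c{1+Kh^m}.
\]
Hence $\eps\le C(1+Kh^m)\mathcal H$.

\emph{Step 4 (Conclusion).} Our choices give $K\ell(1+Kh^m)/n\to0$. The term containing $\eps$ in \eqref{eq:coarse} is thus at most $\mathcal H/2$. With high probability, for all $G\in\mathcal G$,
\begin{equation}\label{eq:sharp}
H^2(q_G,p)\le-2\Delta_n(G)+C(K/n)^2(\log n)^{2m+4}.
\end{equation}
Let $G^*\in\mathcal G$ be the law of Proposition~\ref{prop:holder}. For our choice of $K$,
\[
\zeta^2\asymp(K/n)^2\asymp n^{-2\beta/(2\beta+m)} .
\]
By maximality,
\[
-\Delta_n(\hat G)\le P_n\log(p/q_{G^*})+P_n\bigl(\log q_{G^*}-\E\log\bar q\bigr),
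\]
where the draws come from $G^*$. The first term has mean $\KL(p\|q_{G^*})\le C\zeta^2$ and variance at most $C\zeta^2/n=o(\zeta^4)$. It is therefore at most $C\zeta^2$ with high probability. The second term is nonnegative, with mean at most $C\zeta^2(\log n)^{m+3}$. By Markov's inequality it is at most $\zeta^2(\log n)^{m+4}$ with high probability. Substituting these bounds in \eqref{eq:sharp} completes the proof. \qed

\end{document}
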